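# SHARP SPARSITY BOUNDS FOR LAYER-WISE LOG-SUM PRUNING VIA LOCAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise log-sum pruning minimizes $\sum_{i,j}\log(1+p|w_{ij}|)$ among the layers that reproduce a trained ReLU layer up to an error $\epsilon$. Since this problem is solved only locally, we ask how many weights a local minimizer can keep. Let $B$ bound the $\ell_1$-norm of the trained weights and $R$ the Euclidean norm of each input feature over the training set. Under both the Net-Trim constraint and the exact ReLU constraint, the number of weights kept can be arbitrarily large at a fixed value of $BR/\epsilon$, whatever $p$ is. For a convex set lying between these two, we find a threshold. If $p>BR^2/\epsilon^2$, every local minimizer obeys a bound independent of the layer size and the sample size, with no further assumption on the data. At $9/8$ times the threshold the bound is $\frac{27}{16}B^2R^2/\epsilon^2+9$. The threshold and both constants are sharp as $\epsilon/(BR)\to0$. We also show that, for a suitable $p$, all local minimizers over this set attain, up to constant factors, the best worst-case trade-off between sparsity and error that subnetworks can achieve on the given nonnegative data matrix.

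***Index Terms*—** Network pruning, log-sum penalty, local minimizers, approximate Carathéodory theorem.

## 1. INTRODUCTION

A trained deep network can be compressed one layer at a time, by replacing each weight matrix with a sparser one that has nearly the same output on the training data. Net-Trim [1, 2] does so by minimizing the $\ell_1$-norm over a convex set. Jiang, Yang, Shi and Wang [3] keep this set, replace the norm by the log-sum function, and apply reweighted $\ell_1$ minimization [4]. They prove that all cluster points are stationary, and they observe much higher compression ratios with $p=100$. Their theorem says nothing about the number of surviving weights. This raises two questions: does local optimality alone force sparsity, and how should $p$ be chosen for it to do so?

The main guarantees for local solutions of concave penalties assume restricted eigenvalue conditions or random designs [5, 6, 7], which need not hold for the correlated features inside a network. For penalized least squares, optimality conditions give lower bounds on the nonzero entries, and hence sparsity bounds for local solutions with a small objective value [8, 9]. The closest work is that of Pieper and Petrosyan [10] on shallow networks with a log penalty. They show that every local minimizer fits the data well, has finite support, and uses no more neurons than there are samples. Bounds of optimal order are known for specially constructed approximants, obtained by Maurey's sampling [11], greedy selection [12] or discrepancy theory [13]. Randomized constructions also underlie the pruning guarantees in [14, 15]. To our knowledge, no bound of optimal order was known for all local minimizers of the log-sum function on arbitrary data.

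In this paper, we prove such bounds. The answer depends on how the inactive units are treated. Both feasible sets that appear in [3] can have arbitrarily dense local minimizers, and the algorithm of [3] can even turn a neuron with three parameters into a fully dense one. We therefore study an intermediate convex set, in which sign violations are charged to the error budget. For this set, we determine the threshold in $p$ and the asymptotically exact worst-case support size above it. We show that local minimizers adapt to the data matrix, and that a reweighted algorithm with an added two-weight step has only sparse cluster points above the threshold. Finally, for a single neuron with a bias and bounded inputs, we show that hard sign constraints cost exactly a logarithmic factor in the worst case. After one convex constraint is added and $p$ is chosen suitably, all local minimizers attain this optimal order.

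## 2. PROBLEM STATEMENT

Consider a layer with $d$ inputs and $m$ neurons. The columns $x_1,\dots,x_n$ of its input $X\in\mathbb R^{d\times n}$ are the *samples*, and the rows are the *features*. A bias corresponds to a feature equal to one on every sample, and it is penalized and counted like any other weight. The trained weights are $W^\circ\in\mathbb R^{d\times m}$, the output is $Y=\max(W^{\circ T}X,0)$, and $\Omega=\operatorname{supp}Y$. We fix a tolerance $\epsilon>0$ and numbers $B,R>0$ such that $\|W^\circ\|_1\le B$ and every feature has Euclidean norm at most $R$. Both $\|\cdot\|_1$ and $\|\cdot\|_0$ are entrywise.

### 2.1. Feasible Sets for Layer-wise Pruning

Define
$$E_\Omega(W)=\|(W^TX-Y)_\Omega\|_F,\qquad E(W)^2=E_\Omega(W)^2+\|\max(W^TX,0)_{\Omega^c}\|_F^2,$$
and consider the three sets
$$\begin{aligned}
\mathcal W_{\rm hard}&=\{W: E_\Omega(W)\le\epsilon,\ (W^TX)_{\Omega^c}\le0\},\\
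\mathcal W_{\rm soft}&=\{W: E(W)\le\epsilon\},\\
\mathcal W_{\rm relu}&=\{W:\|\max(W^TX,0)-Y\|_F\le\epsilon\}.
\end{aligned}$$
The last set expresses the goal of pruning, and the first is the convex proxy used in [1, 2, 3]. Since $\mathcal W_{\rm hard}\subseteq\mathcal W_{\rm soft}\subseteq\mathcal W_{\rm relu}$, the middle set retains the per-layer error guarantee.

The value $E(W)$ is the distance from $W^TX$ to the closed convex set of pre-activations consistent with $Y$, a device also used in ReLU matrix decomposition [16]. Thus $E$ is convex, and it is differentiable wherever it is positive. Suppose that $E(W)=\epsilon$. Keeping the nearest point fixed and using $\sqrt{\epsilon^2+a}\le\epsilon+a/(2\epsilon)$, we obtain
$$E(W+Z)\le\epsilon+\langle\nabla E(W),Z\rangle+\frac{\|Z^TX\|_F^2}{2\epsilon}.\tag{1}$$
The same statements hold for $E_\Omega$, which is a distance to an affine subspace.

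### 2.2. Local Minimizers of the Log-Sum Function

We identify $W$ with a vector $w\in\mathbb R^N$, where $N=dm$, and write $e_i$ for standard basis vectors. Our aim is to bound $\|w\|_0$ at every local minimizer of
$$\text{minimize}\quad f_p(w)=\sum_i\log(1+p|w_i|)\quad\text{subject to}\quad w\in\mathcal W.\tag{2}$$
The results are expressed through
$$K_0=\frac{B^2R^2}{\epsilon^2},\qquad\theta=\frac{BR^2}{p\,\epsilon^2},\qquad F(\theta)=\frac{2}{\theta\,(1+\sqrt{1-\theta})}\quad(0<\theta\le1).$$
The number $K_0$ is the natural benchmark. Maurey's argument [11] gives a point of $\mathcal W_{\rm soft}$ with at most $\lceil K_0\rceil$ nonzeros, and this order is necessary already for $X=I$ and suitable equal trained weights. Substituting $y=\sqrt{1-\theta}$ and maximizing $(1-y^2)(1+y)$ shows that $F$ has its unique minimum at $F(8/9)=27/16$.

## 3. ITERATIVELY REWEIGHTED ALGORITHM WITH PAIR STEPS

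Reweighting alone may stop at a saddle point. The following variant compares each reweighted step with the best change of two weights.

> **Algorithm 1:** Reweighting with pair steps
>
> **Input:** $w^0\in\mathcal W_{\rm soft}$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Let $\tilde w^k$ minimize $\sum_i p|v_i|/(1+p|w_i^k|)$ over $v\in\mathcal W_{\rm soft}$.
> 2. Let $\bar w^k$ minimize $f_p$ over the points of $\mathcal W_{\rm soft}$ that differ from $w^k$ in at most two entries.
> 3. Let $w^{k+1}$ be whichever of $\tilde w^k,\bar w^k$ has the smaller value of $f_p$.
>
> **end**

Step 1 is the iteration of [3, 4], and Step 2 consists of at most $N^2$ problems in two variables. The minimizers exist by coercivity.

For a point $w$, we use the notation
$$S=\operatorname{supp}w,\qquad s_i=1+p|w_i|,\qquad A=pB-\sum_{i\in S}\Big(1-\frac1{s_i}\Big).\tag{3}$$
The analysis rests on two properties of the log-sum function.

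- Its slope is at most $p$. Moving toward the trained layer therefore releases error budget at a cost of at most $A$ per unit step. This limits the number of large weights.
- Its second derivative in a nonzero weight is $-p^2/s_i^2$. Shifting mass among small weights therefore gains a definite amount. This limits the number of small weights.

For penalized problems, a finite slope is exploited in [10], and negative curvature in [8, 9].

## 4. SPARSITY OF LOCAL MINIMIZERS

In this section, we first derive a second-order condition for general convex constraints and convert it into a count of nonzeros. We then apply it to pruning.

**Definition 1** (Curvature bound)**.** *Let $\mathcal W=\{v: g_a(v)\le0\text{ for all }a\}$ for finitely many convex functions $g_a:\mathbb R^N\to\mathbb R$, and let $u,w\in\mathcal W$. A matrix $H\succeq0$ is a curvature bound at $w$ relative to $u$ if every non-affine constraint active at $w$ is differentiable at $w$, has $g_a(u)<0$, and satisfies*
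$$g_a(w+z)\le\langle\nabla g_a(w),z\rangle+\tfrac12|g_a(u)|\,z^THz+o(\|z\|^2).$$

**Lemma 1.** *Let $w$ be a local minimizer of (2) with at most $c$ active constraints. Let $H$ be a curvature bound at $w$ relative to a point $u$ with $\|u\|_1\le B$. Then $A\ge0$, and*
$$p^2\sum_{i\in S}\frac{z_i^2}{s_i^2}\le A\,z^THz\tag{4}$$
*on a subspace of $\mathbb R^S$ of codimension at most $c$. If moreover $H_{ii}\le M$ for all $i$, then*
$$\frac{AM}{p^2}\sum_{i\in T}s_i^2\ge|T|-c\qquad\text{for every }T\subseteq S.\tag{5}$$

*Proof.* Let $z\in\mathbb R^S$ be orthogonal to the gradients of the active constraints. Fix $\kappa>\frac12z^THz$ and put
$$w(t)=(1-\kappa t^2)(w+tz)+\kappa t^2u.$$
For small $|t|$, the inactive constraints hold at $w(t)$ by continuity. The active affine constraints hold because they hold at $w+tz$ and at $u$. For the remaining constraints, convexity gives
$$g_a(w(t))\le t^2|g_a(u)|\big(\tfrac12z^THz-\kappa\big)+o(t^2)\le0.$$
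Thus $w(t)$ is feasible.

With $\zeta_i=\operatorname{sgn}(w_i)z_i$, we have
$$|w_i(t)|\le|w_i|+t\zeta_i+\kappa t^2(|u_i|-|w_i|)+O(|t|^3).$$
Also, $\sum_ip(|u_i|-|w_i|)/s_i\le A$. Taylor expansion of the increasing function $\log(1+px)$ therefore yields
$$0\le f_p(w(t))+f_p(w(-t))-2f_p(w)\le t^2\Big(2\kappa A-p^2\sum_{i\in S}\frac{z_i^2}{s_i^2}\Big)+O(|t|^3).$$
Taking $z=0$ gives $A\ge0$. Letting $t\to0$ and then $\kappa\downarrow\frac12z^THz$ gives (4).

Inequality (4) holds on a subspace of $\mathbb R^T$ of dimension at least $|T|-c$. Hence the positive semidefinite matrix $(A/p^2)[s_iH_{ij}s_j]_{i,j\in T}$ has at least $|T|-c$ eigenvalues that are at least one. Taking its trace gives (5). □

**Lemma 2.** *Suppose that $A\ge0$, that (5) holds with $M>0$, and that $\vartheta:=BM/p<1$. Then*
$$|S|\le F(\vartheta)B^2M+\frac{c}{1-\vartheta}.$$

*Proof.* Put $\eta=\sqrt{AM}/p$. By (3), we have $\eta^2\le\vartheta$ and
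$$\sum_{i\in S}(1-1/s_i)=pB(1-\eta^2/\vartheta).$$
Applying (5) to $T=\{i\in S:\eta s_i<1\}$ gives $\sum_{i\in S}(1-\eta^2s_i^2)_+\le c$. For every $s\ge1$,
$$1-\frac{1-1/s}{1-\eta}=\frac{1-\eta s}{s(1-\eta)}\le\frac{(1-\eta^2s^2)_+}{1-\eta^2},$$
since $1/s\le1\le(1+\eta s)/(1+\eta)$. Summing over $S$, we find
$$|S|\le pB\,\frac{1-\eta^2/\vartheta}{1-\eta}+\frac{c}{1-\vartheta}.$$
Let $\eta_*=1-\sqrt{1-\vartheta}$. The identity $\vartheta-\eta^2=2\eta_*(1-\eta)-(\eta-\eta_*)^2$ shows that
$$\frac{1-\eta^2/\vartheta}{1-\eta}\le\frac{2\eta_*}{\vartheta}=\vartheta F(\vartheta),\quad\text{with equality at }\eta=\eta_*.\tag{6}$$
The claim follows because $pB\vartheta=B^2M$. □

### 4.1. A Dimension-Free Bound

When (2) is posed over $\mathcal W_{\rm hard}$, let $\tau$ be the number of positions in $\Omega^c$ at which $W^TX$ vanishes. When it is posed over $\mathcal W_{\rm soft}$, set $\tau=0$. We now state our main result.

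**Theorem 1.** *Suppose that $\theta<1$. Every local minimizer $W$ of $f_p$ over $\mathcal W_{\rm soft}$ or $\mathcal W_{\rm hard}$ satisfies*
$$\|W\|_0\le F(\theta)K_0+\frac{1+\tau}{1-\theta}.\tag{7}$$
*In particular, for $p=\frac98BR^2/\epsilon^2$, every local minimizer over $\mathcal W_{\rm soft}$ has at most $\frac{27}{16}K_0+9$ nonzeros.*

*Proof.* Take $u=W^\circ$. Apart from the affine sign constraints, the only constraint is $E-\epsilon\le0$ or $E_\Omega-\epsilon\le0$, and its left side equals $-\epsilon$ at $u$. By (1), the form
$$z^THz=\|Z^TX\|_F^2/\epsilon^2\tag{8}$$
is a curvature bound. Its diagonal entries are at most $M=R^2/\epsilon^2$. Apply Lemmas 1 and 2 with $c=1+\tau$. □

Over $\mathcal W_{\rm soft}$, the same bound needs only stationarity and optimality with respect to pairs of weights.

**Theorem 2.** *Suppose that $\theta<1$. The iterates of Algorithm 1 are bounded. Every cluster point minimizes its own reweighted subproblem and satisfies (7) with $\tau=0$.*

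*Proof.* The first part follows the reasoning of [3]. The values $f_p(w^k)$ decrease to a limit $f^*$, so the iterates are bounded. Let $w$ be a cluster point. Then $f_p(w)=f^*$. For feasible $v$, concavity and Step 1 give
$$f^*\le f_p(\tilde w^k)\le f_p(w^k)+\sum_i\frac{p(|v_i|-|w_i^k|)}{1+p|w_i^k|}.$$
Passing to the limit shows that $w$ minimizes $G(v)=\sum_ip|v_i|/s_i$ over $\mathcal W_{\rm soft}$.

We may assume that $w\ne0$. Since $E(W^\circ)=0$, Slater's condition provides a multiplier $\mu\ge0$ such that $w$ minimizes $G+\mu(E-\epsilon)$ and $\mu(E(w)-\epsilon)=0$. As $w\ne0$, we must have $\mu>0$ and $E(w)=\epsilon$. Comparison with $W^\circ$ gives $G(w)\le pB-\mu\epsilon$, that is, $0<\mu\epsilon\le A$.

For $i\in S$, put $q_i=\operatorname{sgn}(w_i)(s_i/p)e_i$. Stationarity gives $\langle\nabla E(w),q_i\rangle=-1/\mu$. Take distinct $i,j\in S$, let $z=q_i-q_j$, and let $H$ be as in (8). For $\kappa>\frac12\mu\epsilon\,z^THz$, set $\Delta=tz+\kappa t^2q_i$. By (1), $E(w+\Delta)<\epsilon$ for small $t>0$. Thus $w^k+\Delta$ is a candidate in Step 2 whenever $w^k$ is close enough to $w$. It follows that
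$$0\le f_p(w+\Delta)-f^*=\log(1+t+\kappa t^2)+\log(1-t)=(\kappa-1)t^2+O(t^3).$$
Every such $\kappa$ is therefore at least one, so $A(q_i-q_j)^TH(q_i-q_j)\ge2$. Summing over the pairs in a set $T\subseteq S$, we get
$$|T|(|T|-1)\le A|T|\sum_{i\in T}q_i^THq_i.$$
This implies (5) with $c=1$ and $M=R^2/\epsilon^2$, and Lemma 2 applies. □

### 4.2. Adaptation to the Data

Redundant features may permit far fewer than $K_0$ weights. For an integer $K\ge1$, define
$$\sigma_K=\sup_{U\ge0,\ \|U\|_1\le1}\ \min\big\{\|(V-U)^TX\|_F:\ \operatorname{supp}V\subseteq\operatorname{supp}U,\ \|V\|_0\le K\big\},$$
where $U,V\in\mathbb R^{d\times m}$.

This quantity is a barrier for every method that returns a feasible subnetwork. Suppose that $X\ge0$, as holds for pixel intensities and ReLU outputs, and that the trained layer is $U\ge0$. If $\operatorname{supp}V\subseteq\operatorname{supp}U$, then $V^TX$ vanishes wherever $U^TX$ does, and so $E(V)=\|(V-U)^TX\|_F$. Consequently, if $\epsilon<B\sigma_K$, some trained layer of norm at most $B$ has no subnetwork with $K$ weights in $\mathcal W_{\rm soft}$. The next theorem shows that all local minimizers over $\mathcal W_{\rm soft}$ come within constant factors of this barrier.

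**Theorem 3.** *Let $X$ be arbitrary, let $p=K/B$, and suppose that $\epsilon\ge12B\sigma_K$. Every local minimizer $W$ of $f_p$ over $\mathcal W_{\rm soft}$ or $\mathcal W_{\rm hard}$ satisfies $\|W\|_0\le10K+2\tau$.*

*Proof.* We use the following case of the restricted invertibility theorem of Spielman and Srivastava [17]. An orthogonal projection of rank $r$ on $\mathbb R^T$ has a principal submatrix of order $\lfloor r/4\rfloor$ whose eigenvalues are all at least $r/(4|T|)$.

Apply Lemma 1 with $H$ from (8) and $c=1+\tau$. Since $A\ge0$ and $pB=K$, at most $2K$ indices have $s_i\ge2$. Let $T=\{i\in S:s_i<2\}$, and assume for a contradiction that $|T|\ge8K+2\tau+1$.

Let $Q$ be the matrix of the form $\|Z^TX\|_F^2$ on $\mathbb R^T$. By (4) and $A\le K$, it has at least $|T|-\tau-1$ eigenvalues that are at least $\gamma=K\epsilon^2/(4B^2)$. Hence $Q\succeq\gamma\Pi$ for an orthogonal projection $\Pi$ of rank at least $\max(8K,|T|/2)$. Restricted invertibility gives a set $J\subseteq T$ with $|J|=2K$ and $Q_{JJ}\succeq(\gamma/8)I$.

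Let $U$ equal $1/(2K)$ on $J$ and zero elsewhere. Every $V$ supported on at most $K$ elements of $J$ has $\|V-U\|_F^2\ge1/(4K)$. Therefore
$$\sigma_K^2\ge\frac{\gamma}{32K}=\frac{\epsilon^2}{128B^2},$$
which contradicts $\epsilon\ge12B\sigma_K$. □

The proof is unchanged if the variables in (2) are restricted to $\operatorname{supp}W^\circ$, so that the minimizers are themselves subnetworks. Note also that any upper bound on $\sigma_K$, constructive or not, now yields a bound on all local minimizers.

### 4.3. Keeping the Hard Sign Constraints

Section 5 shows that $\tau$ cannot be removed from (7). It can, however, be controlled by one more constraint. Consider a single neuron $w^\circ$, suppose that $|X_{ij}|\le1$, and let coordinate $b$ be a bias. Write $\epsilon=\alpha\sqrt n$ and assume that $0<\alpha\le B$. Set
$$u=w^\circ-\frac\alpha2e_b,\qquad\Lambda=\log\Big(3+\frac{n\alpha^2}{B^2}\Big),$$
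$$g(w)=\log\Big(\frac1n\sum_{j=1}^n\exp\Big(\frac{4\Lambda}{\alpha}\langle w-u,x_j\rangle\Big)\Big)-\Lambda.$$
The set $\mathcal W_{\rm cut}=\mathcal W_{\rm hard}\cap\{g\le0\}$ is convex and contains $u$.

**Theorem 4.** *In this setting, let $p=36B\Lambda/\alpha^2$. Every local minimizer of $f_p$ over $\mathcal W_{\rm cut}$ has at most $84\Lambda B^2/\alpha^2$ nonzeros.*

*Proof.* Let $w$ be a local minimizer with $\tau$ active sign constraints. If the constraint for sample $j$ is active, then $\langle w-u,x_j\rangle\ge\alpha/2$. Thus $g(w)\le0$ implies
$$\tau\le n\exp(-\Lambda)\le B^2/\alpha^2.$$
We have $E_\Omega(u)\le\epsilon/2$ and $g(u)=-\Lambda$. By (1) and Taylor's theorem,
$$H=2XX^T/\epsilon^2+\nabla^2g(w)/\Lambda$$
is a curvature bound relative to $u$. Each diagonal entry of $\nabla^2g$ is $(4\Lambda/\alpha)^2$ times the variance of a random variable in $[-1,1]$. Since $\Lambda>1$, we get $H_{ii}\le M:=18\Lambda/\alpha^2$.

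As $\|u\|_1\le3B/2$, Lemmas 1 and 2 apply with $3B/2$ in place of $B$, with $c=2+\tau$, and with $\vartheta=3/4$. They give
$$\|w\|_0\le72\Lambda B^2/\alpha^2+4(2+\tau)\le84\Lambda B^2/\alpha^2.\qquad\square$$

The existence of one point with this order of sparsity follows from the $\ell_\infty$ approximate Carathéodory theorem of Reis and Rothvoss [13]. The idea of freezing a small number of tight constraints comes from the discrepancy walk of [18]. What Theorem 4 adds is that every local minimizer is such a point.

## 5. WORST-CASE EXAMPLES

In this section, we show that the threshold, the leading constant in (7), the term $\tau$ and the factor $\Lambda$ are all necessary. Table 1 summarizes the resulting picture.

**Table 1.** Largest possible number of nonzeros in a local minimizer.

| Feasible set | Parameter | Worst case |
|---|---|---|
| $\mathcal W_{\rm hard}$ | any $p$ | unbounded at $K_0=72$ |
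| $\mathcal W_{\rm relu}$ | any $p$ | unbounded at $K_0=5$ |
| $\mathcal W_{\rm soft}$ | fixed $\theta>1$ | unbounded at each large $K_0$ |
| $\mathcal W_{\rm soft}$ | fixed $\theta<1$ | $(F(\theta)+o(1))K_0$ as $K_0\to\infty$ |

**Theorem 5.** *Fix $\theta,\delta>0$, and let $B=R=1$ and $p=1/(\theta\epsilon^2)$. For all sufficiently small $\epsilon$, the following occur for single neurons that are active on every sample, so that $\mathcal W_{\rm soft}=\mathcal W_{\rm hard}$.*

*(a) If $\theta\le1$, some instance has a strict local minimizer with at least $(F(\theta)-\delta)K_0$ nonzeros.*

*(b) If $\theta>1$, then for every $D\ge1$ some instance has a unique global minimizer with $D$ nonzeros.*

*Proof.* For parameters $\eta>0$, $s>1$ and $D\ge1$, put $\lambda=(\eta p)^{-2}$ and $\rho=\theta\epsilon/(\eta^2s)$. We shall choose them so that
$$D(1-1/s)<p(1-\eta^2/\theta),\qquad1-\rho^2>(\eta s)^{-2}.\tag{9}$$
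In $\mathbb R^{D+1}$, with basis $e_0,\dots,e_D$, define the features
$$\phi_i=\rho e_0+\sqrt{1-\rho^2}\,e_i\quad(1\le i\le D),\qquad\phi_0=\epsilon e_0+\frac{s-1}p\sum_{i=1}^D\phi_i.$$
The trained neuron has weight one on $\phi_0$ and zero on the other features. By (9), $D(s-1)/p<s$, so
$$\|\phi_0\|^2\le(\epsilon+\theta\epsilon/\eta^2)^2+s(s-1)\theta\epsilon^2.$$
For fixed $\eta$ and bounded $s$, this is at most one when $\epsilon$ is small, uniformly in $D$. A common rotation of the features makes all entries of $\phi_0$ positive and changes no inner product. The neuron is then active on every sample, and $E(v)=\|\sum_iv_i\phi_i-\phi_0\|$.

Let $w_0=0$ and $w_i=(s-1)/p$ for $i\ge1$. Then $E(w)=\epsilon$. Consider $\mathcal L=\frac12E^2+\lambda f_p$. Its partial derivatives at $w$ in the coordinates $i\ge1$ equal $-\rho\epsilon+\lambda p/s=0$. Its Hessian in these coordinates is at least $(1-\rho^2-(\eta s)^{-2})I\succ0$. In coordinate $0$, the derivative of $\frac12E^2$ has absolute value
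$$\langle\phi_0,\epsilon e_0\rangle=\lambda\big(D(1-1/s)+p\eta^2/\theta\big)<\lambda p.$$
Near $w$, setting a nonzero $v_0$ to zero therefore strictly decreases $\mathcal L$. Hence $w$ is a strict local minimizer of $\mathcal L$. Since $E(w)=\epsilon$, it is also a strict local minimizer of (2).

(a) Take $\eta=1-\sqrt{1-\theta}$ if $\theta<1$, and take $\eta$ slightly below one if $\theta=1$. Fix $s$ slightly above $1/\eta$. The second condition in (9) holds for small $\epsilon$. Let $D$ be the largest integer satisfying the first. Since $p=K_0/\theta$, the equality case of (6) gives $D\ge(F(\theta)-\delta)K_0$ when $\theta<1$. When $\theta=1$, the same follows from $(1-\eta^2)/(1-\eta)\to2=F(1)$.

(b) Fix $\eta\in(1,\sqrt\theta)$. Take $\epsilon$ so small that $1-\rho^2>\eta^{-2}$ and the above bound on $\|\phi_0\|^2$ is at most one, for all $s\in(1,2]$. Given $D$, let $s\downarrow1$, so that (9) eventually holds. The function $f_p(v)+\frac12p^2\|v\|^2$ is convex, so $\mathcal L$ is strictly convex on $\{v_0=0\}$, and $w$ is its unique minimizer there.

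Let $v$ be feasible with $f_p(v)\le f_p(w)=D\log s$. Then $\mathcal L(v)\le\mathcal L(w)$, and $\|v\|_\infty\le(s^D-1)/p\to0$. As $v_0$ is moved to zero, the slope of $\frac12E^2$ has absolute value at most $\epsilon^2+o(1)$. The penalty decreases at rate $\lambda p-o(1)$, and $\lambda p=\theta\epsilon^2/\eta^2>\epsilon^2$. For $s$ close to one, it follows that $\mathcal L(v)>\mathcal L(w)$ unless $v=w$. Hence $v=w$. □

In particular, no other fixed multiple of $BR^2/\epsilon^2$ does as well as $9/8$. We next show that the two feasible sets in [3] fail for every $p$.

**Proposition 1.** *Let $D\ge2$ and $p>0$.*

*(a) There is a neuron with three nonzero parameters and $K_0=72$ whose Net-Trim solution has $D+1$ nonzeros. This solution is a strict local minimizer of $f_p$ over $\mathcal W_{\rm hard}$, and the iteration of [3] never leaves it.*

*(b) There is a neuron with one nonzero parameter and $K_0=5$ for which $f_p$ has a strict local minimizer over $\mathcal W_{\rm relu}$ with $D$ nonzeros.*

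*Proof.* (a) Take the neuron with weights $e_1+e_2\in\mathbb R^D$ and bias $-1$. The samples are $e_1,\dots,e_D$ and $D$ copies of the all-ones vector. Let $B=3$, $R^2=2D$ and $\epsilon^2=D/4$. Weights $v$ with bias $-\beta$ are feasible exactly when
$$v_j\le\beta\ \text{ for all }j,\qquad\tfrac12\le\sum_jv_j-\beta\le\tfrac32.$$
These constraints imply $\beta\ge\beta_0:=1/(2D-2)$ and $\|v\|_1+|\beta|\ge\frac12+2\beta$. The unique $\ell_1$ minimizer is therefore $v_1=\dots=v_D=\beta=\beta_0$. All its magnitudes are equal, so reweighting reproduces the same problem.

Near this point the $\ell_1$-norm is linear. Since the point is the unique minimizer over a polyhedron, the norm increases at least in proportion to the distance from it within the feasible set. The gradient of $f_p$ there is a positive multiple of the gradient of the norm, which proves strict local minimality.

(b) Take $w^\circ=e_0\in\mathbb R^{D+1}$, with samples $x_j=e_0/D+e_j$ for $1\le j\le D$ and $x_0=\frac12(e_0-\sum_{j\ge1}e_j)$. Let $B=1$, $R^2=5/4$ and $\epsilon=1/2$. Near $w=\frac1D\sum_{j\ge1}e_j$, the neuron is inactive on $x_0$, which uses the whole error budget. The nearby feasible points must fit the other samples exactly, so they have the form $w+t(w^\circ-w)$. On this line,
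$$f_p=\log(1+p|t|)+D\log\big(1+p(1-t)/D\big).$$
This has a strict local minimum at $t=0$, because $p>p/(1+p/D)$. □

Finally, the order in Theorem 4 is optimal even for the sparsest point of $\mathcal W_{\rm hard}$.

**Theorem 6.** *Let $0<\alpha\le1/150$ and $n\ge\alpha^{-2}$. There is an instance of the setting of Section 4.3, with $B=1$, in which every point of $\mathcal W_{\rm hard}$ has at least $10^{-5}\Lambda/\alpha^2$ nonzeros.*

*Proof.* Put $h=\lfloor(150\alpha)^{-2}\rfloor$, $L=\lfloor\log_2(n/(200h))\rfloor$ and $D=hL$. Then $L\ge\log_2(56n\alpha^2)\ge\Lambda$, and hence $D/2\ge10^{-5}\Lambda/\alpha^2$.

There exist $\xi_1,\dots,\xi_{100h}\in\{\pm1\}^h$ such that
$$\frac1{100h}\sum_r|\langle\xi_r,z\rangle|\ge\frac12\|z\|_2\qquad\text{for all }z\in\mathbb R^h.\tag{10}$$
Indeed, for independent random signs and a unit vector $z$, the left side has mean at least $1/\sqrt2$ by Khintchine's inequality [19]. By symmetrization and contraction [20], its largest shortfall from its mean over the unit sphere has expectation at most $2\sqrt{h/(100h)}=1/5$.

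We use $D$ features and a bias. The trained neuron has weights $\mathbf 1/D$ and bias zero. For every $r$ and every $\omega\in\{\pm1\}^L$, form $\xi=(\omega_1\xi_r,\dots,\omega_L\xi_r)$ and include the sample $(\xi-\bar\xi\mathbf 1)/2$, where $\bar\xi$ is the mean entry of $\xi$. There are at most $n/2$ such samples, and the trained output on them is zero. The remaining samples are copies of $\mathbf 1$ and of $\mathbf 1/2$, with at least $n/5$ of each.

Let weights $v$ with bias $-\beta$ be feasible, and put $a=\sum_iv_i$. The error constraint gives
$$|a-\beta-1|\le3\alpha,\qquad|a/2-\beta-1/2|\le3\alpha.$$
Thus $|\beta|\le9\alpha$ and $a\ge1-12\alpha\ge1/2$.

Suppose that $\|v\|_0\le D/2$. Then $z=v-(a/D)\mathbf 1$ has $\|z\|_1\ge1/4$. Split $z$ into $L$ blocks $z^{(l)}\in\mathbb R^h$. The sign constraints say that $\frac12\langle z,\xi\rangle\le\beta$ for every $\xi$. Maximizing over $\omega$, averaging over $r$ and using (10), we obtain
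$$9\alpha\ge\frac14\sum_l\|z^{(l)}\|_2\ge\frac{\|z\|_1}{4\sqrt h}\ge\frac{150\,\alpha}{16},$$
a contradiction. □

On the same instance, Theorem 1 with $R^2=n$ and $\theta=8/9$ bounds all local minimizers over $\mathcal W_{\rm soft}$ by $\frac{27}{16}\alpha^{-2}+9$ nonzeros. The factor $\Lambda$ is therefore the price of the hard sign constraints.

## 6. CONCLUSION

In this paper, we determined how many weights a local minimizer of layer-wise log-sum pruning can keep in the worst case. When sign violations are charged to the error budget and $p>BR^2/\epsilon^2$, local optimality forces a dimension-free bound with an asymptotically exact constant. With a suitable $p$, it also forces a bound adapted to the data matrix. Hard sign constraints destroy this property. For a neuron with a bias and bounded inputs, one added constraint restores it at an unavoidable logarithmic cost. Our optimality statements are worst-case over trained layers of a given norm, and the guarantee for Algorithm 1 concerns cluster points; we have not bounded its number of iterations.
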